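\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\newtheorem{thm}{Theorem}
\newcommand{\qb}{\overline{q}}

\begin{document}

\title{A short proof for quantum spatial best-arm identification\\
on a complete bipartite graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum Spatial Best-Arm Identification (QSBAI) uses a quantum walk to look
for the best arm of a bandit whose arms are placed on a graph.
Yamagami et al.\ introduced it and determined its measurement time and success
probability on complete bipartite graphs, working with matrices on an
eight-dimensional invariant subspace.
In this paper, we derive their theorem from three scalar trigonometric
identities.
The state of the walk is described by two odd integers, and one step is the map
$(m,n)\mapsto(-n,2-m)$.
The proof needs no reduced basis, matrix, or tensor product, and does not
invoke amplitude amplification.
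The same lines prove the companion theorem for complete graphs.
We also specify the range of times over which the stated measurement time is
optimal, and show that this range cannot be extended in general.
\end{abstract}

\maketitle

\section{\label{intro}Introduction}

The \textit{Multi-Armed Bandit} problem~\cite{robbins} is a basic model of
learning from rewards.
An agent chooses among several \textit{arms}, each of which pays according to
an unknown law.
In \textit{Best-Arm Identification} (BAI)~\cite{audibert}, the task is to name
the arm with the largest mean payment.
In a \textit{graph bandit}~\cite{zhang}, the arms are vertices, and consecutive
choices have to be adjacent.

Quantum search offers one approach to these tasks.
Casal\'e et al.~\cite{casale} based a BAI algorithm on amplitude
amplification~\cite{grover,bhmt}.
Yamagami et al.~\cite{source} carried it over to graph bandits by means of
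Szegedy's walk~\cite{szegedy}, under the name \textit{Quantum Spatial Best-Arm
Identification} (QSBAI).
Their main result, Theorem~2 of Ref.~\cite{source}, concerns complete bipartite
graphs.
It says when to measure the walk and bounds from below the probability of then
obtaining the best arm.
Their Theorem~1 does the same for complete graphs with self-loops.

The proof of the bipartite theorem in Ref.~\cite{source} constructs eight
orthonormal vectors, represents the walk and the oracle by $8\times8$ matrices,
computes the powers of their product, and converts the result back into
probabilities of arms.
This method goes back to the study of ordinary spatial search by Rhodes and
Wong~\cite{rhodes}, who diagonalized the corresponding matrix asymptotically.
Bezerra et al.~\cite{bezerra} later diagonalized it exactly.
For complete graphs, Ref.~\cite{source} uses a separate tensor-product
argument, of the kind given by Ambainis et al.~\cite{akr}, followed by a
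calculation with $2\times2$ matrices.

We give one short proof of both theorems.
We write down the amplitude of each arc and check one step of the walk directly
from its definition.
Parity of sine and cosine accounts for the oracle, the sum-to-product formula
accounts for the coin, and the formula for $\cos(\alpha-\beta)$ evaluates both
the average in the coin and the sum in the measurement.
Since we never pass to reduced coordinates, nothing has to be converted back.

Several ingredients are known.
The functions $g_n$ used below are the Grover amplitudes of Boyer et
al.~\cite{bbht} divided by their initial values, and the rounding argument for
the measurement time is also theirs.
A product structure of the evolution appears in Ref.~\cite{akr} for complete
graphs and, in reduced coordinates, in Refs.~\cite{source,bezerra} for complete
bipartite graphs; see also Ma and Yang~\cite{ma} on the low rank of the states.
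The expression for the recommendation probability appears in Ref.~\cite{casale}
without a graph and in Ref.~\cite{source} at even times.
Our contribution is the derivation, together with an explicit range for the
maximality statement.
None of these earlier results is assumed in the proof.

Section~\ref{walk} recalls the walk, and Sec.~\ref{qsbai} recalls QSBAI.
Sections~\ref{complete} and~\ref{bipartite} state the two theorems.
Section~\ref{discussion} examines their scope, and Sec.~\ref{conclusion} gives
a summary.
The entire proof is in the Appendix.

\section{\label{walk}Quantum walk on graphs and spatial search}

Consider a finite graph on a vertex set $X$, with self-loops allowed, and write
$x\sim y$ for adjacency.
An \textit{arc} is an ordered pair $(x,y)$ with $x\sim y$.
A state of the walk is a complex function $\Psi$ on the arcs with unit $\ell^2$
norm.
A measurement returns the vertex $y$ with probability
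$\sum_{x\sim y}|\Psi(x,y)|^2$.

Let $p(y,x)$ be the transition probabilities of a random walk on the graph, and
let $f:X\to\{0,1\}$ indicate the marked vertices.
One step of search by Szegedy's walk is the unitary operator $U$ given by
\begin{multline}\label{eq:U}
(U\Psi)(y,x)=(-1)^{f(y)}\\
\times\Bigl[2\sum_{z\sim y}\sqrt{p(y,x)p(y,z)}\,\Psi(z,y)-\Psi(x,y)\Bigr].
\end{multline}
The sign is the oracle, the bracket is the coin, and the exchange of $x$ and
$y$ is the shift.
This is the operator $U=U_0R_f$ of Ref.~\cite{source}, written arc by arc.

\section{\label{qsbai}Quantum spatial best-arm identification}

\subsection{Problem setting}

The arms are the vertices of a finite graph $G=(V,A)$ without isolated
vertices, where $A$ is its set of arcs.
Playing arm $v$ draws an \textit{environment state} $\sigma$ from a
distribution $\eta_v$ on a finite set $\Sigma$, and pays
$f(v,\sigma)\in\{0,1\}$.
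Thus $v$ has the \textit{winning probability}
\begin{equation}
q_v=\sum_{\sigma\in\Sigma}\eta_v(\sigma)f(v,\sigma).
\end{equation}
The \textit{best arm} $v^*$ maximizes $q_v$.

\subsection{Method}

QSBAI runs the walk of Sec.~\ref{walk} on $X=V\times\Sigma$, where two pairs
are adjacent exactly when their arms are adjacent in $G$.
For $x=(v,\sigma)$, abbreviate $\eta(x)=\eta_v(\sigma)$ and $d(x)=\deg_G(v)$.
The transition probabilities and the initial state are
\begin{equation}\label{eq:pPhi}
p(y,x)=\frac{\eta(x)}{d(y)},\qquad
\Phi(x,y)=\sqrt{\frac{\eta(x)\eta(y)}{|A|}}
\end{equation}
for $x\sim y$.
After $t$ steps, the algorithm measures the walk and outputs the arm of the
observed pair.
The \textit{recommendation probability} of arm $w$ is therefore
\begin{equation}\label{eq:P}
P_t(w)=\sum_{y\in\{w\}\times\Sigma}\ \sum_{x\sim y}
\bigl|(U^t\Phi)(x,y)\bigr|^2 .
\end{equation}

\section{\label{complete}Result for complete graphs}

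First let $A=V\times V$, so that every arm can follow every other arm and
itself.

\begin{thm}\label{thm:complete}
Put $\qb=\sum_{v\in V}q_v/|V|$, suppose that $0<\qb<1$, and set
\[
\theta=\arcsin\sqrt{\qb},\quad
s=\Bigl\lfloor\frac{\pi}{4\theta}\Bigr\rfloor,\quad
s'=\Bigl\lfloor\frac{3\pi}{4\theta}\Bigr\rfloor .
\]
Then $s\le\pi/(4\sqrt{\qb})$, the maximum of $P_t(v^*)$ over $0\le t<2s'$ is
attained at $t=2s$, and
\begin{equation}\label{eq:thm1}
P_{2s}(v^*)\ge\frac1{|V|}
\left(1+\frac{(q_{v^*}-\qb)(1-2\qb)}{\qb(1-\qb)}\right).
\end{equation}
\end{thm}

This is Theorem~1 of Ref.~\cite{source}, with the range of $t$ made explicit.
The Appendix proves it together with the next theorem.

\section{\label{bipartite}Result for complete bipartite graphs}

Now split $V$ into two nonempty \textit{clusters} $V_1$ and $V_2$, and let
$A=(V_1\times V_2)\cup(V_2\times V_1)$.
For $j=1,2$, put
\begin{equation}
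\qb_j=\frac1{|V_j|}\sum_{v\in V_j}q_v,\qquad
\theta_j=\arcsin\sqrt{\qb_j}.
\end{equation}

\begin{thm}\label{thm:bipartite}
Let $v^*\in V_i$, suppose that $0<\qb_i<1$, and set
\[
s=\Bigl\lfloor\frac{\pi}{4\theta_i}\Bigr\rfloor,\qquad
s'=\Bigl\lfloor\frac{3\pi}{4\theta_i}\Bigr\rfloor .
\]
Then $s\le\pi/(4\sqrt{\qb_i})$, the maximum of $P_t(v^*)$ over $0\le t<2s'$ is
attained at $t=2s$, and
\begin{equation}\label{eq:thm2}
P_{2s}(v^*)\ge\frac1{2|V_i|}
\left(1+\frac{(q_{v^*}-\qb_i)(1-2\qb_i)}{\qb_i(1-\qb_i)}\right).
\end{equation}
\end{thm}

This is Theorem~2 of Ref.~\cite{source}.
The condition $0<\qb_i<1$ only says that the right-hand side of
Eq.~\eqref{eq:thm2} is defined, and nothing is assumed about the other cluster.

The original statement names no range for $t$, while the example that follows
it identifies $t=2s$ as the \textit{first} maximum.
Our range contains the whole first oscillation and continues until just before
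the second peak, which is at $t=2s'$.
The same example shows that maximality over all $t$ is false, and that our
range cannot be extended by even one step.
Its parameters are:
\begin{itemize}
\item $|V_1|=30$, $|V_2|=10$, and $v^*\in V_1$;
\item $q_{v^*}=0.9$, and $q_v=0.01$ for all other arms.
\end{itemize}
Here $\qb_1=119/3000$ and $0.2005<\theta_1<0.2006$, so $s=3$ and $s'=11$.
Moreover,
\[
\Bigl|23\theta_1-\frac{3\pi}2\Bigr|<0.11
<\Bigl|7\theta_1-\frac\pi2\Bigr|<0.17,
\]
whence $\sin^2(23\theta_1)>\sin^2(7\theta_1)$.
The exact formula~\eqref{eq:exact} then gives $P_{22}(v^*)>P_6(v^*)$; the two
values are approximately $0.3743$ and $0.3677$.
The complete graph on $V_1$ gives the same conclusion for
Theorem~\ref{thm:complete}, with both values doubled.

\section{\label{discussion}Discussions}

First, later peaks gain little when $\qb_i$ is small.
By Eq.~\eqref{eq:exact}, $P_t(v^*)\le q_{v^*}/(2|V_i|\qb_i)$ for every $t$.
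Keeping only the first term of Eq.~\eqref{eq:twoterms} and using
Eq.~\eqref{eq:peak}, we obtain
\begin{equation}
P_{2s}(v^*)\ge(1-\qb_i)\,\sup_{t\ge0}P_t(v^*).
\end{equation}

Next, ordinary spatial search is the case $|\Sigma|=1$.
Equation~\eqref{eq:twoterms} then shows that the marked vertices of $V_i$ have
total probability $\frac12\sin^2((2\lfloor t/2\rfloor+1)\theta_i)$, whatever is
marked in the other cluster.
This agrees with the exact formulas of Ref.~\cite{rhodes} for marks in one
cluster and a uniform initial state on the arcs.
It also gives an exact form of the independence of the two clusters found there
asymptotically.

Finally, the time evolution in our proof depends on the graph only through
Eq.~\eqref{eq:local}.
That equation holds whenever the mean of $q$ over the neighborhood of $u$ has
one value for all neighbors $u$ of any given arm $v$; one takes this value as
$\sin^2\theta_{(v,\sigma)}$.
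Complete multipartite graphs whose parts have equal means are examples.
In all such cases Eq.~\eqref{eq:exact} remains valid, with $\theta$ the angle
of $w$ and $\qb=\sin^2\theta\in(0,1)$.
The argument does not cover arbitrary graphs with arbitrary winning
probabilities.

\section{\label{conclusion}Conclusions}

The performance guarantees of QSBAI on complete and complete bipartite graphs
follow from one scalar calculation, in which the walk acts on a pair of odd
integers.
The calculation gives the recommendation probability at even and odd times
together, and shows over which range the measurement time of Ref.~\cite{source}
is optimal.

\appendix*

\section{Proof of Theorems~\ref{thm:complete} and~\ref{thm:bipartite}}

Regard the complete graph as having the single cluster $V$.
In both graphs, the neighborhood of each arm is then a cluster.
For $x\in X$, let $\theta_x\in[0,\pi/2]$ be the angle of the cluster containing
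the arm of $x$.
Whenever $x\sim y$, we thus have
\begin{equation}\label{eq:local}
\begin{gathered}
\theta_z=\theta_x\quad\text{for all }z\sim y,\\
\sum_{z\sim y}p(y,z)f(z)=\sin^2\theta_x ,
\end{gathered}
\end{equation}
because the sum is the mean of $q$ over that cluster.

\medskip\noindent\textit{Three identities.}
For an odd integer $n$, define
\begin{equation}
g_n(x)=\begin{cases}
\sin(n\theta_x)/\sin\theta_x & (f(x)=1),\\
\cos(n\theta_x)/\cos\theta_x & (f(x)=0).
\end{cases}
\end{equation}
At $\theta_x=0$ and $\pi/2$ we take the limits, which exist because $n$ is odd,
so the trigonometric identities below hold there by continuity.
We have $g_1=1$ and, for odd $m,n$ and $x\sim y$,
\begin{align}
(-1)^{f(y)}g_n(y)&=g_{-n}(y),\label{eq:a}\\
g_m(x)+g_{2-m}(x)&=2\cos((m-1)\theta_x),\label{eq:b}\\
\sum_{z\sim y}p(y,z)g_m(z)g_n(z)&=\cos((m-n)\theta_x).\label{eq:c}
\end{align}
The first says that sine is odd and cosine is even.
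The second is the sum-to-product formula for either function.
In the third, the left-hand side equals
$\sin(m\theta_x)\sin(n\theta_x)+\cos(m\theta_x)\cos(n\theta_x)$
by Eq.~\eqref{eq:local}.

\medskip\noindent\textit{Time evolution.}
Put $\Phi_{m,n}(x,y)=\Phi(x,y)g_m(x)g_n(y)$.
Equation~\eqref{eq:pPhi} gives
$\sqrt{p(y,x)p(y,z)}\,\Phi(z,y)=p(y,z)\Phi(x,y)$ and $\Phi(x,y)=\Phi(y,x)$.
Hence Eqs.~\eqref{eq:U} and~\eqref{eq:a} yield
\begin{multline*}
(U\Phi_{m,n})(y,x)\\
=\Phi(y,x)\,g_{-n}(y)\Bigl[2\sum_{z\sim y}p(y,z)g_m(z)-g_m(x)\Bigr].
\end{multline*}
The sum is $\cos((m-1)\theta_x)$ by Eq.~\eqref{eq:c} with $n=1$, so the bracket
is $g_{2-m}(x)$ by Eq.~\eqref{eq:b}.
That is,
\begin{equation}
U\Phi_{m,n}=\Phi_{-n,\,2-m}.
\end{equation}
Two steps therefore send $(m,n)$ to $(m-2,n+2)$.
Since $\Phi=\Phi_{1,1}$ and $U\Phi=\Phi_{-1,1}$, we get $U^t\Phi=\Phi_{m,n}$
with $m$ odd and
\[
n=2k+1,\qquad k=\lfloor t/2\rfloor .
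\]

\medskip\noindent\textit{Measurement.}
Let the cluster of $w$ have angle $\theta$ and mean
$\qb=\sin^2\theta\in(0,1)$.
Substitute $\Phi(x,y)^2=d(y)\eta(y)p(y,x)/|A|$ into Eq.~\eqref{eq:P}.
The sum over $x$ is $\sum_{x\sim y}p(y,x)g_m(x)^2=1$ by Eq.~\eqref{eq:c}, which
leaves
\begin{align}
\frac{|A|\,P_t(w)}{\deg_G(w)}
&=\sum_{\sigma\in\Sigma}\eta_w(\sigma)\,g_n(w,\sigma)^2\nonumber\\
&=\frac{q_w}{\qb}\sin^2(n\theta)+\frac{1-q_w}{1-\qb}\cos^2(n\theta)
\label{eq:twoterms}\\
&=1+\frac{(q_w-\qb)(\sin^2(n\theta)-\qb)}{\qb(1-\qb)}.\label{eq:exact}
\end{align}
Here $\deg_G(w)/|A|$ is $1/|V|$ for the complete graph, and $1/(2|V_i|)$ for
$w\in V_i$ in the complete bipartite graph.

\medskip\noindent\textit{Choice of the time.}
Take $w=v^*$.
As $q_{v^*}\ge\qb$, the value~\eqref{eq:exact} is a nondecreasing function of
$\sin^2(n\theta)=\cos^2\delta_k$, where $\delta_k=(2k+1)\theta-\pi/2$.
The definition of $s$ gives $|\delta_s|\le\theta$, so
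\begin{equation}\label{eq:peak}
\cos^2\delta_s\ge\cos^2\theta=1-\qb .
\end{equation}
Inserting this into Eq.~\eqref{eq:exact} proves Eqs.~\eqref{eq:thm1}
and~\eqref{eq:thm2}.

We have $s<s'$ because $\pi/(2\theta)>1$.
For any other $k$ with $0\le k<s'$, we have $|\delta_k-\delta_s|\ge2\theta$ and
$-\pi/2\le\delta_k\le\pi-\theta$.
Thus $\theta\le|\delta_k|\le\pi-\theta$, and
$\cos^2\delta_k\le\cos^2\theta\le\cos^2\delta_s$.
This proves maximality at $t=2s$.
Lastly, $\theta\ge\sin\theta$ gives $s\le\pi/(4\sqrt{\qb})$.
\hfill$\square$

\end{document}
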